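\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{result}{Result}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eC}{\varepsilon^{\mathrm{CNN}}}
\newcommand{\eL}{\varepsilon^{\mathrm{LCN}}}

\title{An exact $P$-fold law for weight sharing\\ in the optimal learning of patch-based tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much data is weight sharing worth? For one-pass stochastic gradient descent on a Gaussian teacher--student model with $P$ uncorrelated positions, Mori and Weber found that a locally connected network retraces the learning curve of a convolutional one exactly $P$ times more slowly. We prove that the same factor governs optimal learning in a much larger class of problems. A common encoder maps each of $P$ patches to a feature. The patches and the label are independent given the features, and the joint law of features and label is fixed, is translation invariant, and carries finite information. The encoder can be arbitrarily complex, and the patches can have any distribution preserved by the learner's symmetry group. We compare the best learners that respect the symmetries of the two architectures, with no limit on computation. The locally connected learner with $Pn$ samples has the same risk as the convolutional learner with $n$ samples, up to an additive error in risk and a relative error in sample size. Both errors vanish as $n\to\infty$, uniformly in the encoder and in the dimension. The factor remains $P$ for any transitive symmetry of the positions and for spatially correlated features. It can fall to one or become infinite when the assumptions are dropped. The proof is an interpolation in which a rearrangement inequality replaces the usual convexity hypothesis.
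\end{abstract}

% =====================================================================
\section{Introduction}
% =====================================================================

A convolutional neural network (CNN) differs from a locally connected network (LCN) in one respect: it uses the same filters at all $P$ positions of its input. A count of parameters suggests that this should save a factor $P$ in data. Such a count cannot be taken at face value. An image comes with one label, not with $P$ of them, and the label may depend on the patches in an entangled way. Learning curves have plateaus and jumps whose locations depend on the task. Known separations between the two architectures are therefore proved task by task, and usually hold up to constants or logarithms \citep{WangWu,Lahoti}.

\citet{MoriWeber} recently found an exact relation. They studied a teacher with one convolutional filter and Gaussian inputs, learned by one-pass stochastic gradient descent (SGD). For uncorrelated positions, the limiting equations of the LCN are those of the CNN with time divided by $P$. The two learning curves thus coincide point by point after rescaling. Among the directions they leave open are planted signals, classification, repeated use of the data, and other symmetry groups.

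Their identity raises a basic question. Is the exact factor $P$ a feature of one algorithm in one solvable model, or is it the statistical value of weight sharing? Solving further models cannot settle this, since for a general deep teacher no formula for either learning curve is available.

In this work, we show that the two optimal learning curves can be compared without computing either of them. We consider \emph{patch-based tasks}. An encoder maps each patch to a feature, and the patches and the label are independent given these features. The joint law of features and label is fixed, is invariant under a transitive group of permutations of the positions, and carries finite information. Following \citet{Ng} and \citet{LiZhangArora}, we describe an architecture by the transformations of the input that it cannot detect, and we study the best learner with that symmetry.

\paragraph{Contributions.} Our main contribution is a proof that, for these tasks and learners, weight sharing is asymptotically equivalent to multiplying the data by $P$.
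\begin{itemize}
\item The optimal LCN learning curve is the optimal CNN learning curve stretched by $P$, for classification and for noisy regression (Result~\ref{res:main}). The error vanishes with the number of samples, uniformly over the encoder, the patch distribution, and the dimension. For bounded classification tasks with discrete features, a number of samples polynomial in $P$ suffices.
\item The gain is the number of positions, whatever the order of the symmetry group. A network with $d$ independent sets of filters, arranged compatibly with the symmetry, needs exactly $d$ times the data of the CNN (Result~\ref{res:main}).
\item The same rescaling holds for the mutual information between the data and the unknown filters (Result~\ref{res:info}). The proof needs no convexity assumption on the task.
\item Correlations carried by the features leave the factor unchanged (Result~\ref{res:corr}). Without invariance, conditional independence, or a fixed feature law, the gain can be one or infinite (Result~\ref{res:sharp}).
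\end{itemize}
These statements are statistical. They do not say that the optimal learners are efficient, and they do not describe the trajectory of SGD.

\paragraph{Outline.} Section~\ref{sec:setup} defines the tasks and the learners. Section~\ref{sec:curves} states the $P$-fold law and explains its origin. Section~\ref{sec:corr} treats correlations and the limits of the law, and Section~\ref{sec:concl} lists open problems. The proofs are in the appendices.

\subsection{Related works}

\paragraph{Statistical benefits of symmetry.}
For kernel and random-feature methods, invariance multiplies the effective sample size by a factor related to the size of the group \citep{Bietti,Mei,Tahmasebi}. These methods are linear in the labels. With feature learning, \citet{Waber} showed that tying $r$ shifted copies of a filter saves online SGD a factor $r$, up to logarithms, in the weak recovery of a Gaussian multi-index teacher.

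\paragraph{Locality versus weight sharing.}
\citet{LiZhangArora} used the equivariance of gradient descent to separate fully connected from convolutional networks. The symmetry groups of CNNs and LCNs were studied by \citet{XiaoPennington} and \citet{WangWu}. The closest result that covers all equivariant algorithms is due to \citet{Lahoti}. For a signal planted in one of $P$ patches of dimension $D$, they showed that a CNN can learn from $\tilde{\mathcal O}(P+D)$ samples, while an LCN needs $\Omega(PD)$. At fixed $P$ and noise level their task is a special case of ours. For optimal learners we obtain the exact ratio, along the whole curve.

\paragraph{Bayes-optimal learning and interpolation.}
Optimal learning curves have been computed for Gaussian inputs and teachers with finitely many hidden units \citep{BarbierGLM,Aubin}. Our setting also contains sparse planted models, where interpolation \citep{FranzLeone} ordinarily requires a convexity condition \citep{CKPZ}. The difficulties of the non-convex case are described by \citet{DMa,DMb}. For spin glasses, \citet{BatesSohn} related balanced multi-species models to single-species ones, a comparison similar in spirit to ours.

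We use several ideas from this literature. Revealing a few variables to decorrelate a posterior goes back to \citet{Montanari}, and the concentration of the law of posterior marginals to \citet{BarbierPanchenko}. Adaptive interpolation paths are due to \citet{BarbierMacris}. Concentration at a point where a free energy is touched from above was exploited by \citet{Mourrat} and \citet{DMa}. The additional ingredient here is Lemma~\ref{lem:jensen}, a Jensen inequality that holds for every task. Its second half is a case of the rearrangement inequality of \citet{Lorentz}.

% =====================================================================
\section{Setup and notation}\label{sec:setup}
% =====================================================================

\subsection{Data structure}

An input is a list of patches $x=(x_0,\dots,x_{P-1})\in\cX^P$. All spaces are standard Borel and all maps are measurable. The data distribution has two ingredients.

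A \emph{patch model} consists of a probability measure $\nu$ on $\cX$, a compact metrizable group $\Gamma$ that acts on $\cX$ and preserves $\nu$, and an \emph{encoder} $\phi:\cX\to\cZ$. We call $z_p=\phi(x_p)$ the \emph{feature} at position $p$. The \emph{feature law} $\rho$ is the image of $\nu$ under $\phi$.

A \emph{task} is a joint law $\kappa$ for the features $z=(z_0,\dots,z_{P-1})$ and a label $y$. We write $\mu$ for the law of $y$, and assume that $\kappa$ has a density $k(z,y)$ with respect to $\rho^{\otimes P}\otimes\mu$. To generate a sample, we draw $(z,y)\sim\kappa$, and then draw each $x_p$ independently from $\nu$ conditioned on $\phi(x_p)=z_p$. The sample $(x,y)$ thus has density
\begin{equation}\label{eq:data}
k\big(\phi(x_0),\dots,\phi(x_{P-1}),y\big)
\qquad\text{with respect to }\nu^{\otimes P}\otimes\mu .
\end{equation}
We make two assumptions.
\begin{itemize}
\item[(A1)] \emph{Invariance.} The density $k$ is unchanged when the coordinates of $z$ are permuted by a group $G$ that acts transitively on the positions.
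\item[(A2)] \emph{Finite information.} $K=\E_\kappa\log k<\infty$.
\end{itemize}
The main case of (A1) is the group of translations of a periodic grid. If the features are independent with law $\rho$, then the patches are independent with law $\nu$, and $K$ is the mutual information between $z$ and $y$. In that case (A2) holds for all labels with finitely many values, and for square-integrable targets with Gaussian noise.

We call the task \emph{$B$-bounded} if $\cZ$ has $J<\infty$ elements, $\rho(z)\ge1/B$ for all $z$, and $k\le B$. For independent features with law $\rho$, the last condition holds whenever every label has probability at least $1/B$.

\paragraph{Example 1: a convolutional teacher.} Let $\nu=\mathcal N(0,I_D)$ and $\Gamma=O(D)$. Let $w_0,\dots,w_{k_t-1}$ be orthogonal vectors of squared norm $TD$, and put $\phi(x)=(w_l\cdot x/\sqrt D)_{l<k_t}$. For independent patches and a bounded activation $g$, let
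\begin{equation}\label{eq:teacher}
y=\sum_{p=0}^{P-1}g\Big(\frac1{\sqrt{k_t}}\sum_{l=0}^{k_t-1}z_{p+l,\,l}\Big)+\mathcal N(0,\sigma^2),\qquad\sigma>0,
\end{equation}
with positions taken modulo $P$. This is the uncorrelated model of \citet{MoriWeber}, including overlapping receptive fields. Neither $\rho$ nor $\kappa$ depends on $D$. The sum in Eq.~\eqref{eq:teacher} can be replaced by any fixed translation-invariant network with square-integrable output.

\paragraph{Example 2: deep encoders.} The map $\phi$ can be a network whose depth and width grow with $D$, provided that its output law is fixed, for instance by thresholding a continuous output at its quantiles. The patches need not be Gaussian. They can be uniform on $\{\pm1\}^D$, with $\Gamma$ the group of signed permutations.

\paragraph{Example 3: a planted patch.} Let $y=\pm1$ be uniform, and add $yw$, with $|w|=1$, to a random one of $P$ independent $\mathcal N(0,\sigma^2I_D)$ patches \citep{Lahoti}. Here $\phi(x)=w\cdot x$ and $k(z,y)=P^{-1}\sum_p\exp\big((2yz_p-1)/(2\sigma^2)\big)$.

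\subsection{Student architectures}

We split the positions into $d$ blocks that are permuted among themselves by $G$, and write $j(p)$ for the block containing $p$. We call such a partition \emph{admissible}. Each block has $P/d$ elements. In the corresponding architecture, first-layer weights are shared only between positions of the same block. The CNN has $d=1$ and the LCN has $d=P$. For cyclic translations, the residue classes modulo a divisor $d$ of $P$ give the tiled networks of \citet{Le}.

The group $\Gamma^d$ acts on inputs by
\begin{equation}
(ux)_p=u_{j(p)}\,x_p,\qquad u=(u_1,\dots,u_d)\in\Gamma^d .
\end{equation}
For $\Gamma\subseteq O(D)$, this transformation can be absorbed into the first-layer weights. A CNN can absorb one rotation common to all patches. An LCN can absorb a different rotation at each position.

\subsection{Learning algorithm}

A learner maps $n$ training samples and a test input to a possibly random prediction. It is \emph{$\Gamma^d$-equivariant} if the law of the prediction is unchanged when the same $u\in\Gamma^d$ is applied to all training inputs and to the test input.

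For $\Gamma=O(D)$, this class contains every network whose first layer is as above, has independent centered Gaussian initial weights of equal variance, and is trained by gradient descent or SGD. Its depth, width, and kernel size are arbitrary, as are the number of passes, the learning-rate schedule, momentum, and weight decay. Augmenting the data by translations is a way of tying positions, and takes an LCN out of its class.

We allow two kinds of loss: a \emph{classification loss}, with finitely many possible predictions and values in $[0,1]$, or the \emph{squared loss}, with $\E y^2<\infty$. The optimal learning curve is
\begin{equation}
\varepsilon_d(n)=\inf\big\{\text{expected test loss after $n$ samples}\big\},
\end{equation}
where the infimum runs over $\Gamma^d$-equivariant learners. We write $\eC=\varepsilon_1$ and $\eL=\varepsilon_P$.

This quantity has a Bayesian description (Lemma~\ref{lem:HS}). Draw $U$ from the Haar measure on $\Gamma^d$, and replace $x$ by $Ux$ in Eq.~\eqref{eq:data}. Then $\varepsilon_d(n)$ is the Bayes risk in this model, and in particular it is non-increasing. In Example~1, the Bayes predictor averages copies of the teacher with rotated filters. These copies are CNNs for $d=1$ and LCNs for $d=P$.

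% =====================================================================
\section{Learning curves}\label{sec:curves}
% =====================================================================

\subsection{Benefits of weight sharing}

\begin{result}[Exact $P$-fold law]\label{res:main}
Fix $P$, a feature law $\rho$, a task satisfying \textup{(A1)} and \textup{(A2)}, and a classification or squared loss. For every $\gamma\in(0,1)$ there is an $n_0$ with the following property. For every patch model with feature law $\rho$, every admissible partition into $d$ blocks, and every $n\ge n_0$,
\begin{equation}\label{eq:main}
\varepsilon_d\big(d\lceil(1+\gamma)n\rceil\big)\le\eC(n)+\gamma,
\qquad
\eC\big(\lceil(1+\gamma)n\rceil\big)\le\varepsilon_d(dn)+\gamma .
\end{equation}
In particular, this holds for the LCN, with $d=P$.

If the task is $B$-bounded and the loss is a classification loss, one can take $n_0=CP^{96J+48}$, where $C$ depends only on $B$, $\gamma$, and the number of possible predictions.
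\end{result}

The essential point is that $n_0$ does not depend on $(\cX,\nu,\Gamma,\phi)$. The result therefore applies at whatever scale learning takes place. Consider any sequence of patch models with feature law $\rho$, any scale $N\to\infty$, and a non-increasing function $e$ on $(0,\infty)$. By Eq.~\eqref{eq:main} and monotonicity,
\begin{equation}\label{eq:limit}
\eC(\lfloor\alpha N\rfloor)\to e(\alpha)
\quad\Longleftrightarrow\quad
\eL(\lfloor P\alpha N\rfloor)\to e(\alpha),
\end{equation}
where each side means convergence at all continuity points of $e$. By Helly's theorem, such limits always exist along subsequences. In Example~1 one takes $N=D$, while a wide or deep encoder may call for a larger scale. Plateaus and jumps of the limiting curve are reproduced exactly, at $P$ times the sample size.

The two inequalities in Eq.~\eqref{eq:main} have different meanings. The second is a lower bound: no equivariant way of training an LCN reduces its handicap below $P$. The first says that $P$ times more data fully compensate for the absence of weight sharing.

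The order of $G$ plays no role. For a task invariant under all $P!$ permutations of the positions, tying the weights of an LCN is still worth a factor $P$.

\subsection{Information per set of filters}

Result~\ref{res:main} is derived from an identity for mutual information. Let $I_d(n)$ be the mutual information between $U$ and $n$ samples in the Bayesian model.

\begin{result}[Rescaling of the mutual information]\label{res:info}
Fix $P$, $\rho$, and a task satisfying \textup{(A1)} and \textup{(A2)}. Uniformly over patch models with feature law $\rho$ and over admissible partitions,
\begin{equation}
\frac1d\,I_d(dn)=I_1(n)+o(n).
\end{equation}
If the task is $B$-bounded, the error is at most $CP^2n^{1-\zeta}$, where $\zeta=1/(48J+24)$ and $C$ depends only on $B$.
\end{result}

The origin of the law is as follows. With $n$ samples, the single encoder of the CNN is applied to $Pn$ patches. With $Pn$ samples, so is each of the $P$ encoders of the LCN. What a patch teaches about its encoder depends on how well the other features in the same sample are already known. This knowledge is summarized by the law $m$ of the posterior belief about the feature of a random patch. Both systems thus face the same self-consistency problem for $m$. That observation is not a proof. The problem may have many solutions, and the two systems might select different ones.

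To exclude this, we replace the samples one by one with observations that involve a single patch each. Once no samples remain, the LCN splits into $P$ independent copies of the CNN problem. We choose each replacement so that it has nearly the same effect on both systems. The obstacle is that $m$ can jump along this path, and the effect of a sample is in general not a convex function of $m$.

We handle the two systems differently. In one, we reveal a small, carefully chosen number of features, which moves it away from any jump. In the other, we average over the number of revealed features. The beliefs then form a martingale, and Jensen's inequality holds along a martingale for every task. This gives one inequality, and exchanging the two systems gives the other.

% =====================================================================
\section{Robustness to spatial correlations}\label{sec:corr}
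% =====================================================================

\subsection{Correlated features}

Result~\ref{res:main} does not assume that the features are independent. In the Gaussian model this has the following consequence.

\begin{result}[Correlations in the teacher subspace]\label{res:corr}
In Example~1, let $Q$ be the orthogonal projection onto the span of $w_0,\dots,w_{k_t-1}$. Let $S$ be a fixed positive definite circulant $P\times P$ matrix, and let the inputs be centered Gaussian with
\begin{equation}
\E\big[x_px_q^\top\big]=S_{p,q}\,Q+\delta_{p,q}\,(I-Q).
\end{equation}
Then Eqs.~\eqref{eq:main} and~\eqref{eq:limit} hold for the squared loss, uniformly in $D$.
\end{result}

Indeed, the components $(I-Q)x_p$ are independent of each other and of the features, so the data have the form~\eqref{eq:data}. The law of $z$ is a nondegenerate, translation-invariant Gaussian that does not depend on $D$. Finally, $K$ is the sum of its relative entropy with respect to $\rho^{\otimes P}$ and of $I(z;y)$, and both are finite.

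\citet{MoriWeber} observed that correlations can reduce the advantage of the CNN under SGD. In their model all $D$ directions are correlated, and that case is outside our assumptions. Result~\ref{res:corr} shows that, for optimal learners, correlations between the relevant features alone cannot change the factor.

\subsection{Limits of the law}

For the first two examples below, we use a lookup table. Let $\cX=\{1,\dots,N\}\times\{\pm1\}$ with the uniform measure, let $\phi(i,s)=s$, and let $\Gamma=\{\pm1\}^N$ act by $u(i,s)=(i,u_is)$.

\begin{result}[Role of the structural assumptions]\label{res:sharp}
Let $P\ge2$ and let the loss be the classification error.
\begin{itemize}
\item[(i)] \emph{No invariance.} For the lookup table with independent patches and $y=z_0$,
\[
\eC(n)=\eL(n)=\tfrac12(1-1/N)^n .
\]
\item[(ii)] \emph{No conditional independence.} The same formula holds if $x_0\sim\nu$, all patches are equal to $x_0$, and $y=z_0$. Here the law of $(z,y)$ does satisfy \textup{(A1)} and \textup{(A2)}.
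\item[(iii)] \emph{No fixed feature law.} Let $P=2$, let the patches be independent $\mathcal N(0,I_D)$, let $\Gamma=O(D)$, and let $y=\operatorname{sign}(x_0\cdot x_1)$. Then $\eC(n)=0$ for all $n$, while $\eL(n)\to1/2$ if $D\to\infty$ and $n=o(D)$.
\end{itemize}
\end{result}

The gain is one in the first two cases and infinite in the third. The third example adapts the bilinear tasks of \citet{LiZhangArora}.

% =====================================================================
\section{Conclusions}\label{sec:concl}
% =====================================================================

For invariant patch-based tasks, weight sharing multiplies the data of an optimal equivariant learner by exactly the number of positions, asymptotically in the sample size. The factor does not depend on the encoder, on the way features are combined, or on correlations among the features. The exact rescaling found for one-pass SGD thus has a general statistical counterpart.

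Several questions remain. We have not restricted computation, and we do not know when the factor is the same for efficient learners. The error in Eq.~\eqref{eq:main} is additive, so the result does not resolve the far tail of the learning curve. Assumption (A2) excludes noiseless labels with a continuous law. The exponent $\zeta$ has not been optimized. Finally, both of our architectures are local. A fully connected layer mixes the positions, and measuring the value of locality in the same generality would require a different argument.

\appendix

% =====================================================================
\section{Bayesian formulation}\label{app:bayes}
% =====================================================================

Fix a patch model and an admissible partition. Let $U=(U_1,\dots,U_d)$ be Haar distributed on $\Gamma^d$, and apply $U^{-1}$ to all training and test inputs. We call this model \emph{system $d$}. The first lemma is the classical Hunt--Stein argument, and it holds for any data distribution.

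\begin{lemma}\label{lem:HS}
$\varepsilon_d(n)$ is the Bayes risk of system $d$ with $n$ samples.
\end{lemma}

\begin{proof}
An equivariant learner has the same risk for every value of $U$. Its risk is therefore at least the Bayes risk. Conversely, consider the learner that applies a Haar-random element of $\Gamma^d$ to all inputs and then uses the Bayes rule. It is equivariant, and its risk is the Bayes risk.
\end{proof}

\paragraph{Observations.}
Write $\psi(v)=v\log v$. An \emph{observation type} $o$ is specified by blocks $j_1,\dots,j_r$, a probability measure $\mu_o$ on a space of marks, and a probability density $f_o$ with respect to $\rho^{\otimes r}\otimes\mu_o$, with $\int\psi(f_o)<\infty$. Given $U$, an observation of this type is a tuple $(x_1,\dots,x_r,s)$ with density
\[
f_o^U=f_o\big(\phi(U_{j_1}x_1),\dots,\phi(U_{j_r}x_r),s\big)
\quad\text{with respect to}\quad\lambda_o=\nu^{\otimes r}\otimes\mu_o .
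\]
Since $\Gamma$ preserves $\nu$, the joint law of the features $\phi(U_{j_i}x_i)$ and of the mark does not depend on $U$. A sample is an observation with $r=P$ and $f_o=k$. Distinct observations are always independent given $U$.

We use the same symbol $\cD$ for a finite list of types and for the observed data, and we write $+$ for concatenation. Define
\[
Z(\cD)=\int\prod_{o\in\cD}f_o^u\,du,\qquad
\bar f_o=\E[f_o^U\mid\cD],\qquad
H_o(\cD)=\int\psi(\bar f_o)\,d\lambda_o .
\]
Thus $\bar f_o$ is the predictive density of a new observation, and $H_o(\cD)$ is its relative entropy with respect to $\lambda_o$. The ratio $Z(\cD+o)/Z(\cD)$ is $\bar f_o$ evaluated at the new observation. Together with Jensen's inequality and the definition of mutual information, this gives
\begin{align}
\E\log Z(\cD+o)-\E\log Z(\cD)&=\E H_o(\cD)\in\Big[0,\int\psi(f_o)\Big],\label{eq:incr}\\
\E H_o(\cD+\cD')-\E H_o(\cD)&=I(o;\cD'\mid\cD)\ge0,\label{eq:second}\\
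I(U;\cD)&=\sum_{o\in\cD}\int\psi(f_o)-\E\log Z(\cD).\label{eq:MI}
\end{align}

We say that $\cD'$ can be \emph{simulated} from $\cD''$ if a Markov kernel that does not depend on $U$ maps the law of $\cD''$ given $U$ to the law of $\cD'$ given $U$. By data processing, $I(o;\cD'\mid\cD)$ can only increase when $o$ or $\cD'$ is replaced by data from which it can be simulated. In particular, $\E H_o(\cD+\cD')\le\E H_o(\cD+\cD'')$.

% =====================================================================
\section{Effect of additional observations}\label{app:cavity}
% =====================================================================

In Appendices~\ref{app:cavity}--\ref{app:interp}, all tasks are $B$-bounded and invariant under the same group $G$. Constants $C$ depend only on $B$; note that $J\le B$. We repeatedly use
\begin{equation}\label{eq:holder}
|\psi(v)-\psi(v')|\le C|v-v'|^{1/2}\qquad\text{for }v,v'\in[0,B].
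\end{equation}

\subsection{Setup and building blocks}

A \emph{single-patch type} is a mark law together with a density $f\le B$ as above, with $r=1$. It can be attached to any block. We group observations into three kinds of \emph{items}, each of which has a meaning in every system.
\begin{itemize}
\item A \emph{sample item} is a task $\kappa$. In system $d$ it consists of $d$ samples.
\item A \emph{side item} is a list of $P$ single-patch types. It consists of one observation of each type on each block.
\item The \emph{probe} $\Pi$ consists, for each block $j$ and each $z\in\cZ$, of $P$ patches drawn from $\nu$ conditioned on $\phi(U_jx)=z$. These are single-patch observations with density $\mathbf 1_{\{z\}}/\rho(z)$ and no mark.
\end{itemize}

Every item can be simulated from one probe. First draw all the features and marks of the item, whose law does not involve $U$. Then supply each required patch by an unused patch of the probe with the right block and feature. A sample item or a side item requires $P$ patches per block, so the probe suffices.

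A \emph{design} is a finite list of items. For a design $\cD$, put
\[
F_d(\cD)=\frac1d\,\E\log Z(\cD),\qquad
\theta_d(\cD)=F_d(\cD+\Pi)-F_d(\cD).
\]
By Eq.~\eqref{eq:incr}, adding an item increases $F_d$ by an amount in $[0,CP]$. Fix an integer $\ell\ge1$. Viewing a probe as a single observation, Eq.~\eqref{eq:second} gives
\begin{equation}\label{eq:omega}
\omega_d(\cD):=I(\Pi;\ell\Pi\mid\cD)=d\,\big[\theta_d(\cD+\ell\Pi)-\theta_d(\cD)\big],
\end{equation}
where $\ell\Pi$ denotes $\ell$ further probes. The slope $\theta_d$ can only increase when an item is added, or when an item is replaced by a probe.

\paragraph{Beliefs.}
For a patch $x$, let $b_j(x)$ be the posterior law of $\phi(U_jx)$ given $\cD$. It is a point of the simplex of probability vectors on $\cZ$. Let $M_j$ be the law of $b_j(x)$ for $x\sim\nu$, with the data held fixed. This is a random probability measure on the simplex. Its barycenter is $\rho$, because $\Gamma$ preserves $\nu$.

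Given an element of $G$, permute the positions in every sample and relabel the blocks accordingly. By (A1), this preserves the joint law of $U$ and the data. Since $G$ is transitive,
\[
m_d(\cD):=\E M_j
\]
does not depend on $j$.

Extend the density of a task multilinearly to beliefs,
\[
k(b_0,\dots,b_{P-1},y)=\sum_zk(z,y)\prod_pb_p(z_p).
\]
For laws $m_0,\dots,m_{P-1}$ and $m$ on the simplex, and for a single-patch type $f$ with mark law $\mu_f$, define
\begin{align*}
\Psi_\kappa(m_0,\dots,m_{P-1})&=\int\psi\big(k(b_0,\dots,b_{P-1},y)\big)\prod_pm_p(db_p)\,\mu(dy),\\
\Psi_f(m)&=\int\psi\Big(\sum_zf(z,s)\,b(z)\Big)\,m(db)\,\mu_f(ds).
\end{align*}
For a sample item we abbreviate $\Psi_\kappa(m)=\Psi_\kappa(m,\dots,m)$. For a side item $o$, we let $\Psi_o(m)$ be the sum of $\Psi_f(m)$ over its $P$ types. This last function is linear in $m$.

\subsection{The increment formula}

\begin{lemma}\label{lem:cavity}
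Let $\cD$ be a design with at most $N$ items, and let $1\le\ell\le N$. Put $a=1/(8J+4)$ and $\xi=\omega_d(\cD)+P\sqrt N/\ell$. For every sample item or side item $o$,
\[
\big|F_d(\cD+o)-F_d(\cD)-\Psi_o\big(m_d(\cD)\big)\big|\le CP\,\xi^{a}.
\]
\end{lemma}

\begin{proof}
The left-hand side is at most $CP$, so we may assume $\xi\le1$. Write $\omega=\omega_d(\cD)$ and $m=m_d(\cD)$.

\emph{Step 1: variance of $\log Z$.} Consider $N'$ observations with densities at most $B$. By invariance of the Haar measure, the law of $Z$ given $U=u$ does not depend on $u$. Hence $\operatorname{Var}\log Z=\E\operatorname{Var}(\log Z\mid U)$.

We use the Efron--Stein inequality in the following form \citep[Theorem~3.1]{BLM}. If $X$ is a square-integrable function of independent variables, and $X^{(i)}$ is a function of all of them but the $i$-th, then $\operatorname{Var}X\le\sum_i\E(X-X^{(i)})^2$.

Apply it given $U$ to $X=\log Z$, which is square integrable since $Z\le B^{N'}$ and $\E Z^{-1}\le1$. Let $X^{(i)}$ be computed without the $i$-th observation. Then $X-X^{(i)}$ is the logarithm of a predictive density $\bar f\le B$, evaluated at that observation. Its second moment is $\E\int\bar f\log^2\bar f\le C$. Therefore
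\begin{equation}\label{eq:var}
\operatorname{Var}\log Z\le CN'.
\end{equation}

\emph{Step 2: concentration of one functional of $M_j$.} Attach a single-patch type $f$ to block $j$. By definition, $H_f(\cD)=\Psi_f(M_j)$. Add $\ell$ observations of this type and put
\[
X=\log Z(\cD+\ell f)-\log Z(\cD).
\]
There are at most $CP^2N$ observations in total, so $\E|X-\E X|\le CP\sqrt N$ by Eq.~\eqref{eq:var}.

Write $X$ as the sum of its $\ell$ successive increments. Given $\cD+if$, the next increment has mean $H_f(\cD+if)$ and second moment at most $C$. By orthogonality of martingale differences,
\[
\E\Big|X-\sum_{i<\ell}H_f(\cD+if)\Big|\le C\sqrt\ell .
\]
By simulation, $I(f;if\mid\cD)\le\omega$ for $i<\ell$. By Pinsker's inequality, the predictive densities given $\cD+if$ and given $\cD$ are thus at mean $L^1$ distance at most $\sqrt{2\omega}$. Eq.~\eqref{eq:holder} then gives $\E|H_f(\cD+if)-H_f(\cD)|\le C\omega^{1/4}$.

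Combining the three bounds, $H_f(\cD)$ is within $C(P\sqrt N/\ell+\omega^{1/4})$ of the constant $\E X/\ell$ in $L^1$. Hence
\begin{equation}\label{eq:conc}
\E\big|\Psi_f(M_j)-\Psi_f(m)\big|\le C\xi^{1/4}.
\end{equation}

\emph{Step 3: uniform concentration.} Put
\[
\delta_j=\sup_{v\in[0,B]^{\cZ}}\Big|\int\psi(v\cdot b)\,(M_j-m)(db)\Big| .
\]
Fix $v\ne0$ and let $\alpha=v\cdot\rho\le B$. Since $v(z)\rho(z)\le\alpha$, the vector $v/\alpha$ is a single-patch type with no mark. Moreover,
\[
\psi(v\cdot b)=\alpha\,\psi(v\cdot b/\alpha)+(v\cdot b)\log\alpha .
\]
The last term integrates to zero against $M_j-m$, as both measures have barycenter $\rho$. By Eq.~\eqref{eq:conc}, the quantity inside the supremum has mean at most $C\xi^{1/4}$.

Now take a grid of mesh $\eta=\xi^{1/(4J+2)}$ in $[0,B]^{\cZ}$. By Eq.~\eqref{eq:holder},
\begin{equation}\label{eq:delta}
\E\delta_j\le C\big(\eta^{1/2}+\eta^{-J}\xi^{1/4}\big)\le C\xi^a .
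\end{equation}

\emph{Step 4: one sample.} Draw $x_0,\dots,x_{P-1}$ from $\nu$, independently of each other and of everything else, and let $z_p=\phi(U_{j(p)}x_p)$. The predictive density of a sample at $(x,y)$ is the average of $k(z,y)$ over the law of $z$ given $(\cD,x)$. The marginals of this law are the beliefs $b_{j(p)}(x_p)$. Its mean relative entropy with respect to their product is
\[
\sum_pI(z_p;z_{<p}\mid\cD,x)\le\sum_pI\big((x_p,z_p);(x_q,z_q)_{q<p}\mid\cD\big)\le P\omega .
\]
The first inequality is the chain rule. The second holds because each of the two arguments can be simulated from a probe. Pinsker's inequality, the bound $k\le B$, and Eq.~\eqref{eq:holder} give
\[
\E\big|H_\kappa(\cD)-\Psi_\kappa(M_{j(0)},\dots,M_{j(P-1)})\big|\le C(P\omega)^{1/4},
\]
where $H_\kappa$ refers to one sample. With $y$ and the other beliefs fixed, $k$ has the form $v\cdot b_p$ with $v\in[0,B]^{\cZ}$. Replacing $M_{j(p)}$ by $m$ in slot $p$ therefore costs at most $\delta_{j(p)}$. By Eq.~\eqref{eq:delta},
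\begin{equation}\label{eq:onesample}
\big|\E H_\kappa(\cD)-\Psi_\kappa(m)\big|\le CP\xi^a .
\end{equation}

\emph{Step 5: one item.} Let the item consist of observations $o_1,\dots,o_R$, where $R\le dP$. By Eqs.~\eqref{eq:incr} and~\eqref{eq:second},
\[
F_d(\cD+o)-F_d(\cD)=\frac1d\sum_{i=1}^R\Big[\E H_{o_i}(\cD)+I(o_i;o_{<i}\mid\cD)\Big].
\]
Each information term lies in $[0,\omega]$ by simulation, so together they contribute at most $P\omega$. For a side item, the remaining terms sum to $\Psi_o(m)$ exactly. For a sample item, we use Eq.~\eqref{eq:onesample}.
\end{proof}

% =====================================================================
\section{Jensen's inequality along a martingale}\label{app:jensen}
% =====================================================================

The function $m\mapsto\Psi_\kappa(m)$ need not be convex. The following substitute holds for every task.

\begin{lemma}\label{lem:jensen}
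Let $b^0,\dots,b^{L-1}$ be a martingale with values in the simplex. Let $m^t$ be the law of $b^t$, and let $\bar m=L^{-1}\sum_tm^t$. Then
\[
\Psi_\kappa(\bar m)\le\frac1L\sum_{t=0}^{L-1}\Psi_\kappa(m^t).
\]
\end{lemma}

\begin{proof}
Put $W(t_0,\dots,t_{P-1})=\Psi_\kappa(m^{t_0},\dots,m^{t_{P-1}})$. We first show that $W$ has \emph{increasing differences}: its increment in one coordinate is non-decreasing in every other coordinate.

Fix two slots, the label, and the beliefs in the remaining slots. Then $k$ is a bilinear form $\beta(b,b')$ with nonnegative coefficients. For $t<t'$, define
\[
R(b')=\E\,\psi\big(\beta(b^{t'},b')\big)-\E\,\psi\big(\beta(b^t,b')\big).
\]
Since $\E[b^{t'}\mid b^t]=b^t$,
\[
R(b')=\E\left[\beta(b^{t'},b')\log\frac{\beta(b^{t'},b')}{\beta(b^t,b')}\right].
\]
Here $0\log(0/0)=0$, and the numerator vanishes almost surely where the denominator does. The function $(v,v')\mapsto v\log(v/v')$ is jointly convex, and both of its arguments are linear in $b'$. Hence $R$ is convex. It follows that $R(b^i)$ is a submartingale, so $\int R\,dm^i$ is non-decreasing in $i$. Integrating over the variables that we fixed proves the claim.

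Let $\tau_0,\dots,\tau_{P-1}$ be independent and uniform on $\{0,\dots,L-1\}$. For $1\le i\le P$, put
\[
W_i=\E\,W(\underbrace{\tau_0,\dots,\tau_0}_{i},\tau_i,\dots,\tau_{P-1}).
\]
For $i<P$, fix $\tau_{i+1},\dots,\tau_{P-1}$ and let $\chi(t,t')=W(t,\dots,t,t',\tau_{i+1},\dots,\tau_{P-1})$. Changing the first $i$ coordinates one at a time shows that $\chi$ has increasing differences. Therefore, for all $t$ and $t'$,
\[
\chi(t,t')+\chi(t',t)\le\chi(t,t)+\chi(t',t').
\]
Averaging gives $W_i\le W_{i+1}$. By multilinearity $W_1=\Psi_\kappa(\bar m)$, and $W_P$ is the right-hand side of the lemma.
\end{proof}

% =====================================================================
\section{Interpolation between the two systems}\label{app:interp}
% =====================================================================

\begin{proposition}\label{prop:finite}
Let $\cD$ be a design of $n\ge1$ sample items, whose tasks are $B$-bounded and $G$-invariant but not necessarily equal. Then
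\[
|F_d(\cD)-F_1(\cD)|\le CP^2n^{1-\zeta},\qquad\zeta=\frac1{48J+24}.
\]
\end{proposition}

\begin{proof}
Let $(d',d'')$ be either $(1,d)$ or $(d,1)$. It suffices to bound $F_{d''}-F_{d'}$ from above. Take $L=\lceil n^{5/6}\rceil$ and $\ell=\lceil n^{2/3}\rceil$. For any design $\cE$, define
\[
\overline F(\cE)=\frac1L\sum_{t=0}^{L-1}F_{d'}(\cE+t\Pi),\qquad
\widehat F(\cE)=\max_{t\in\{0,1,2,\dots\}}\Big[F_{d''}(\cE+t\Pi)-\frac{P(t-L)^2}{2L}\Big].
\]
A probe increases $F_{d'}$ and $F_{d''}$ by amounts in $[0,CP]$. The maximum is therefore attained in $[L,CL]$, and
\begin{equation}\label{eq:ends}
|\overline F-F_{d'}|+|\widehat F-F_{d''}|\le CPL .
\end{equation}

Put $\Delta=\widehat F-\overline F$. We claim that, for every design $\cE$ of $n-1$ items and every sample item $\kappa$, there is a side item $o$ with
\begin{equation}\label{eq:step}
\Delta(\cE+\kappa)\le\Delta(\cE+o)+CP^2n^{-\zeta}.
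\end{equation}
Applying this $n$ times turns $\cD$ into a design made only of side items. For such a design, $Z$ in system $d$ is a product of $d$ factors, each distributed as $Z$ in system $1$. Hence $F_d=F_1$ there. The proposition then follows from Eq.~\eqref{eq:ends}. It remains to prove Eq.~\eqref{eq:step}.

\emph{Step 1: system $d''$ at the maximizer.} Let $t_*$ attain the maximum in $\widehat F(\cE+\kappa)$. Write $\theta_t=\theta_{d''}(\cE+\kappa+t\Pi)$, which is non-decreasing in $t$, and put $s=P(t_*-L)/L$. Comparing $t_*$ with $t_*-1$ and with $t_*+2\ell$ gives
\[
\theta_{t_*-1}\ge s-\frac P{2L},\qquad
\ell\,\theta_{t_*-1}+\ell\,\theta_{t_*+\ell}\le\sum_{i=0}^{2\ell-1}\theta_{t_*+i}\le2\ell s+\frac{2P\ell^2}L .
\]
It follows that $\theta_{t_*+\ell}-\theta_{t_*-1}\le3P\ell/L$. Since $\kappa$ can be simulated from a probe,
\[
\theta_{t_*-1}\le\theta_{d''}(\cE+t_*\Pi)\le\theta_{d''}\big(\cE+(t_*+\ell)\Pi\big)\le\theta_{t_*+\ell}.
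\]
By Eq.~\eqref{eq:omega},
\begin{equation}\label{eq:om1}
\omega_{d''}(\cE+t_*\Pi)\le3P^2\ell/L .
\end{equation}
We set $\hat m=m_{d''}(\cE+t_*\Pi)$.

\emph{Step 2: system $d'$ on average.} The slopes $\theta_{d'}(\cE+t\Pi)$ are non-decreasing in $t$ and lie in $[0,CP]$. Summing Eq.~\eqref{eq:omega} over $t$ gives a telescoping sum, so
\begin{equation}\label{eq:om2}
\frac1L\sum_{t=0}^{L-1}\omega_{d'}(\cE+t\Pi)\le CP^2\ell/L .
\end{equation}
We set $m^t=m_{d'}(\cE+t\Pi)$ and $\bar m=L^{-1}\sum_{t<L}m^t$. Draw an independent patch $x\sim\nu$. The posterior law of $\phi(U_1x)$, given $x$, $\cE$, and the first $t$ probes, is a martingale in $t$, and its law is $m^t$. Thus Lemma~\ref{lem:jensen} applies to $(m^t)_t$.

\emph{Step 3: the side item.} The $p$-th type of $o$ has the mark $(y,(b_q)_{q\ne p})$. Under its reference law the components are independent, with $y\sim\mu$, $b_q\sim\hat m$ for $q<p$, and $b_q\sim\bar m$ for $q>p$. Its density at the feature $z$ is
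\[
k\big(b_0,\dots,b_{p-1},\mathbf 1_{\{z\}},b_{p+1},\dots,b_{P-1},y\big).
\]
This is at most $B$. It integrates to one, because $\hat m$ and $\bar m$ have barycenter $\rho$. By construction,
\[
\Psi_o(m)=\sum_{p=0}^{P-1}\Psi_\kappa(\underbrace{\hat m,\dots,\hat m}_{p},m,\bar m,\dots,\bar m).
\]
The difference $\Psi_o(\hat m)-\Psi_o(\bar m)$ telescopes to $\Psi_\kappa(\hat m)-\Psi_\kappa(\bar m)$. Equivalently,
\begin{equation}\label{eq:match}
\Psi_\kappa(\hat m)-\Psi_o(\hat m)=\Psi_\kappa(\bar m)-\Psi_o(\bar m).
\end{equation}

\emph{Step 4: comparison.} We apply Lemma~\ref{lem:cavity} with $N=Cn$. In system $d''$, Eq.~\eqref{eq:om1} gives $\xi\le CP^2n^{-1/6}$. Since $\zeta=a/6$, the error in the lemma is at most $CP^2n^{-\zeta}$. Using $t_*$ as a trial value in $\widehat F(\cE+o)$, we get
\begin{align*}
\widehat F(\cE+\kappa)-\widehat F(\cE+o)
&\le F_{d''}(\cE+t_*\Pi+\kappa)-F_{d''}(\cE+t_*\Pi+o)\\
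&\le\Psi_\kappa(\hat m)-\Psi_o(\hat m)+CP^2n^{-\zeta}.
\end{align*}
In system $d'$, the same error bound holds on average over $t$, by Eq.~\eqref{eq:om2} and the concavity of $\xi\mapsto\xi^a$. Hence
\begin{align*}
\overline F(\cE+\kappa)-\overline F(\cE+o)
&\ge\frac1L\sum_{t<L}\big[\Psi_\kappa(m^t)-\Psi_o(m^t)\big]-CP^2n^{-\zeta}\\
&\ge\Psi_\kappa(\bar m)-\Psi_o(\bar m)-CP^2n^{-\zeta}.
\end{align*}
The last line uses Lemma~\ref{lem:jensen} and the linearity of $\Psi_o$. Subtracting the two bounds and using Eq.~\eqref{eq:match} proves Eq.~\eqref{eq:step}.
\end{proof}

% =====================================================================
\section{General features: proof of Result~\ref{res:info}}\label{app:general}
% =====================================================================

Sample items and $F_d$ are defined in the same way for all tasks that satisfy (A2). By Eq.~\eqref{eq:MI}, a design of sample items obeys
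\begin{equation}\label{eq:FI}
F_d(\cD)=\sum_{\kappa\in\cD}\E_\kappa\log k-\frac1d\,I(U;\cD).
\end{equation}
The sum does not depend on $d$. The bounded case of Result~\ref{res:info} thus follows from Proposition~\ref{prop:finite}. The general case follows from the next statement.

\begin{proposition}\label{prop:general}
Fix $P$, $\rho$, $G$, and finitely many tasks satisfying \textup{(A1)} and \textup{(A2)}. For designs $\cD$ of at most $n$ sample items taken from these tasks, $|F_d(\cD)-F_1(\cD)|=o(n)$. The bound is uniform over the design, the admissible partition, and the patch model with feature law $\rho$.
\end{proposition}

\begin{proof}
Choose increasingly fine finite partitions of $\cZ$ that generate its $\sigma$-field. For a task with density $k$, let $k_i$ be the conditional expectation of $k$ under $\rho^{\otimes P}\otimes\mu$, given $y$ and the cells of $z_0,\dots,z_{P-1}$ in the $i$-th partition.

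Then $k_i$ is a $G$-invariant task for the encoder that returns the cell of $\phi(x)$, with null cells merged into another cell. For almost every $y$, the function $k_i(\cdot,y)$ is a probability density that is constant on products of cells. So this task is $B_i$-bounded, with $B_i$ equal to the smallest cell probability raised to the power $-P$. The constant $B_i$ does not depend on the patch model.

By martingale convergence, $\tau:=\frac12\|k-k_i\|_1\to0$. By conditional Jensen and (A2), the functions $k_i\log^+k_i$ are uniformly integrable.

Each of $k$ and $k_i$ is the sum of the common part $\min(k,k_i)$ and a remainder $w$ of mass $\tau$. Attach to each sample a flag that tells which part it was drawn from. The flags are independent of $U$. Revealing them increases $I(U;\cD)$ by at most $h(\tau)$ per sample, where $h$ is the binary entropy.

Now delete the samples drawn from the remainder. Each of them carries information at most $\int\psi(w/\tau)$, by Eqs.~\eqref{eq:incr} and~\eqref{eq:MI}. The information therefore decreases, per original sample, by at most
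\[
\tau\int\psi(w/\tau)\le\int w\log^+w+\tau\log(1/\tau).
\]
This tends to zero. Indeed, $w\to0$ in measure, and $w\log^+w\le k\log^+k+k_i\log^+k_i$ is uniformly integrable. After the deletion, the experiments defined by $k$ and by $k_i$ are identical.

There are at most $dn$ samples. Replacing every task by its $i$-th approximation thus changes $I(U;\cD)/d$ by at most $ne_i$, where $e_i\to0$ depends only on the tasks and the chosen partitions of $\cZ$. Eq.~\eqref{eq:FI} and Proposition~\ref{prop:finite} give
\[
|F_d(\cD)-F_1(\cD)|\le2ne_i+C(B_i)P^2n^{1-\zeta_i}
\]
for some $\zeta_i>0$. Divide by $n$, let $n\to\infty$, and then let $i\to\infty$.
\end{proof}

% =====================================================================
\section{From information to risk: proof of Result~\ref{res:main}}\label{app:risk}
% =====================================================================

\paragraph{The risk as a function of a posterior mean.}
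For a map $A$ from labels to $[0,1]^r$, let
\[
\beta=\E[A(y)\mid\text{training data},x],
\]
where $(x,y)$ is the test sample.

For a classification loss, let $A(y)$ list the losses of the $r$ possible predictions. The Bayes risk is then $\E\min_i\beta_i$.

For the squared loss, let $y_M$ be $y$ clipped to $[-M,M]$, and let $A(y)=(y_M+M)/(2M)$. The Bayes risk differs from $\E y^2-\E(2M\beta-M)^2$ by at most $2\|y\|_2\|y-y_M\|_2$, which is small for large $M$.

In both cases there is a continuous function $\Lambda$ on $[0,1]^r$ such that the risk is within $\gamma/6$ of $\E\Lambda(\beta)$, in every system and at every sample size.

\paragraph{Reduction to binary entropies.}
The functions $\beta\mapsto h(\frac14+v\cdot\beta)$, with $v\in[0,\frac1{2r}]^r$, span a dense subspace of $C([0,1]^r)$. To see this, note that no Taylor coefficient of $h$ at $1/4$ vanishes. Indeed, $h(1/4)>0$, $h'(1/4)=\log3$, and
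\[
h^{(i)}(1/4)=-(i-2)!\,\big[(-1)^i4^{i-1}+(4/3)^{i-1}\big]\qquad(i\ge2).
\]
A signed measure that annihilates all these functions therefore annihilates $(v\cdot\beta)^i$ for all such $v$ and all $i\ge0$. All its moments vanish, so it is zero. Density follows from the Hahn--Banach theorem.

We can thus choose finitely many $a_i$ and $v_i$, indexed by $i\ge1$, such that the risk is always within $\gamma/3$ of
\begin{equation}\label{eq:approx}
\sum_ia_i\,\E\,h\big(\tfrac14+v_i\cdot\beta\big).
\end{equation}

Let $\kappa_i$ be the task obtained from $\kappa$ by replacing $y$ with a random bit of mean $\pi_i(y)=\frac14+v_i\cdot A(y)$. Let $\kappa_0$ be the task obtained by deleting the label. These tasks satisfy (A1) and (A2), are $B$-bounded if $\kappa$ is, and can be simulated from $\kappa$. By the chain rule for relative entropy, for training data $\cD$,
\begin{equation}\label{eq:bit}
\E H_{\kappa_i}(\cD)-\E H_{\kappa_0}(\cD)=h\big(\E\pi_i(y)\big)-\E\,h\big(\tfrac14+v_i\cdot\beta\big).
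\end{equation}
The first term on the right is the same in every system.

\paragraph{Comparison at a well-chosen sample size.}
Let $H^d(n)$ and $H^d_i(n)$ denote $\E H_\kappa$ and $\E H_{\kappa_i}$ in system $d$, after $dn$ samples of $\kappa$. By Eqs.~\eqref{eq:incr} and~\eqref{eq:second}, $H^d$ is non-decreasing with values in $[0,K]$.

Fix an integer $R$, and let $q=\lfloor\gamma n/R\rfloor$, with $n$ so large that $q\ge1$. By the pigeonhole principle, some $n'\in\{n,n+q,\dots,n+(R-1)q\}$ satisfies
\[
\big[H^d(n'+q)-H^d(n')\big]+\big[H^1(n'+q)-H^1(n')\big]\le2K/R .
\]
Starting from $dn'$ samples of $\kappa$, add $dq$ samples of $\kappa_i$ one at a time. By Eq.~\eqref{eq:second} and simulation, each increment of $\E\log Z$ exceeds $H_i^d(n')$ by an amount between $0$ and $H^d(n'+q)-H^d(n')$. Hence
\[
0\le\frac{F_d(n'\kappa+q\kappa_i)-F_d(n'\kappa)}q-H^d_i(n')\le\frac{2K}R ,
\]
and the same holds in system $1$.

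Let $e(n)$ be a uniform bound on $|F_d-F_1|$ for designs of at most $2n$ items taken from $\kappa$ and the $\kappa_i$. We obtain, for all $i\ge0$,
\[
|H_i^d(n')-H_i^1(n')|\le\frac{2K}R+\frac{2e(n)}q .
\]
By Eqs.~\eqref{eq:approx} and~\eqref{eq:bit},
\begin{equation}\label{eq:final}
|\varepsilon_d(dn')-\varepsilon_1(n')|\le\frac{2\gamma}3+4\sum_i|a_i|\Big(\frac KR+\frac{e(n)}q\Big).
\end{equation}
Proposition~\ref{prop:general} gives $e(n)=o(n)$. Choosing first $R$ and then $n_0$ large, the right-hand side is at most $\gamma$ for all $n\ge n_0$. Since $n\le n'\le(1+\gamma)n$ and both curves are non-increasing, Eq.~\eqref{eq:main} follows.

For a classification loss, the $a_i$ and $v_i$ depend only on $r$ and $\gamma$. If the task is also $B$-bounded, then $K\le\log B$, and Proposition~\ref{prop:finite} gives $e(n)\le CP^2n^{1-\zeta}$. The right-hand side of Eq.~\eqref{eq:final} is then at most $\gamma$ for $n\ge C(B,r,\gamma)P^{2/\zeta}$, and $2/\zeta=96J+48$. \qed

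% =====================================================================
\section{Counterexamples: proof of Result~\ref{res:sharp}}\label{app:sharp}
% =====================================================================

We use Lemma~\ref{lem:HS} throughout.

\paragraph{Cases (i) and (ii).}
Let $i$ be the table index of the test patch at position $0$. If $i$ occurs at position $0$ in a training sample, that sample reveals the corresponding sign, and the prediction is exact. Otherwise the test label is uniform given all the observations, in both systems. The second event has probability $(1-1/N)^n$.

\paragraph{Case (iii).}
The rule $\operatorname{sign}(x_0\cdot x_1)$ is unchanged by a common rotation, so $\eC(n)=0$.

In system $2$ the label is $\operatorname{sign}(x_0^\top Ox_1)$, where $O$ is Haar distributed and independent of the inputs. Let $Q$ be the projection onto the span of the $n$ training patches at position $1$. The map $O\mapsto O(2Q-I)$ preserves the Haar measure and the training labels. It therefore preserves the posterior.

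For the test input, write $x_0^\top Ox_1=a+b$, with $a=x_0^\top OQx_1$. The same map fixes $a$ and changes the sign of $b$. Hence every learner has error at least $\frac12\Pr(|b|>|a|)$. Now $\E a^2\le n=o(D)$, while $b$ is distributed as a sum of $D-n$ independent products of two standard Gaussians. So $b/\sqrt D$ converges to a standard Gaussian, and $\Pr(|b|>|a|)\to1$. A random guess has error $1/2$, which completes the proof. \qed

\end{document}
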